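\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I^d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How Much Depth Does Spatial Sparseness Need?\\ Two Neurons for Regression, None for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptivity to spatial sparseness is a standard explanation for the advantage of depth: a deep net can build each localized piece of a function separately, and a shallow net cannot. We show that this limitation of shallow nets disappears if the output is only required to be correct up to a positive factor. In any fixed dimension, every sum of $s$ smooth localized atoms, with arbitrary positions and with radii down to $\varepsilon$, is within $\varepsilon$ in the uniform norm of the quotient of two shallow sigmoidal nets with $s\,\mathrm{polylog}(s/\varepsilon)$ neurons. The denominator is positive, so one hidden layer reproduces the sign of every sparse wavelet expansion at nearly linear cost. To recover the values, two arctan neurons in a second hidden layer suffice, and we prove that one neuron does not. The quotient can even be built on random Fourier features drawn without knowledge of the target. As a consequence, empirical risk minimization on shallow nets is nearly minimax for classification over all supercritical Besov classes, and with the two additional neurons it attains the spatially adaptive regression rates of deep nets.
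\end{abstract}

\section{Introduction}

Many signals are nearly featureless on most of their domain and intricate in a few small places. A learning method should spend its parameters on those places. The ability of deep nets to do so is one of the best developed theoretical explanations for their success.

This explanation has two halves. Shallow nets, which have one hidden layer, do not provide localized approximation \cite{BlumLi,CLM94,CLM96}. Deep nets do, and by adding up localized subnetworks they imitate adaptive partitions and sparse wavelet expansions \cite{Shaham,BGKP,Suzuki}. Lin \cite{Lin} turned the contrast into a statement about learning. He attached a second-layer neuron to each cube of a partition and obtained improved learning rates for regression functions supported on few cubes. He also proposed a hierarchy, in which one hidden layer exploits smoothness, a second adds spatial sparseness, and further layers add manifold structure, and he asked which kinds of information really call for a deeper net.

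In all these constructions the part of the net beyond the first hidden layer grows with the number $s$ of localized pieces. This looks unavoidable. Each first-layer neuron acts along an entire hyperplane, so a shallow approximation of a small bump leaves a residue throughout the domain, and it seems that each residue must be removed by its own nonlinearity before the bumps are added.

We prove that a single division removes all the residues, at all positions and scales. Every $s$-term expansion $f$ is uniformly close to $g/h$, where $g$ and $h>0$ are shallow nets whose size is linear in $s$ up to logarithmic factors. The idea is to make $h$ extremely small where $f$ has fine structure. The fine structure of $fh$ then has so small an amplitude that its residue is harmless elsewhere. The residue of the coarse structure is large, but it is smooth, and it has to be cancelled only near $s$ points.

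This determines how much depth spatial sparseness needs. A classifier uses only the sign of $g$, so it needs no second hidden layer. For regression the division is performed by two neurons, whatever the value of $s$, and one neuron is provably insufficient. In particular, all three levels of the hierarchy in \cite{Lin} are reached by a shallow net followed by two neurons.

Section II states the approximation results, and Section III the learning rates. Section IV compares them with earlier work, and Section V concludes. The proofs are in the appendices.

\section{Expressivity and Capacity}

Throughout, $d\ge2$ is fixed, $\I=[0,1]^d$, and
\[
 S_{\sigma,n}=\Big\{\sum_{j=1}^n c_j\sigma(w_j\cdot x+\theta_j):\ c_j,\theta_j\in\R,\ w_j\in\R^d\Big\}
\]
is the set of shallow nets. Nets with $k$ neurons in the second hidden layer form the set
\[
 D_{\sigma,\sigma_2,n,k}=\Big\{c_0+\sum_{j=1}^k c_j\sigma_2(g_j):\ c_j\in\R,\ g_j\in S_{\sigma,n}\Big\}.
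\]
We use the four activation functions singled out in \cite{Lin}.

\begin{assumption}\label{as:act}
Each of $\sigma$ and $\sigma_2$ is one of the functions
\[
 \frac1{1+e^{-t}},\qquad \frac{1+\tanh t}2,\qquad \sigma_*(t):=\frac12+\frac{\arctan t}\pi,\qquad e^{-e^{-t}}.
\]
\end{assumption}

\subsection{Sparse approximation up to a positive factor}

Fix a large constant $A$. An \emph{atom} is a continuous function $\psi:\R^d\to\R$ with
\[
 |\psi(x)|\le Ae^{-|x|^{1/3}},\qquad |\widehat\psi(\xi)|\le Ae^{-|\xi|^{1/3}}.
\]
Examples are Gaussians, the band-limited orthonormal wavelets of \cite{DH}, and \emph{Gevrey bumps}, by which we mean compactly supported functions with $|\partial^\alpha\psi|\le C^{|\alpha|+1}\alpha!^2$. We take $A$ large enough for the particular atoms used below. For $s\in\mathbb N$ and $0<\varepsilon\le1/2$, let
\[
 \Sigma_{s,\varepsilon}=\Big\{\sum_{i=1}^s c_i\,\psi_i\Big(\frac{x-x_i}{\ell_i}\Big):\ \psi_i\text{ an atom},\ x_i\in\R^d,\ \varepsilon\le\ell_i\le1,\ |c_i|\le\frac1\varepsilon\Big\},
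 \qquad L=2+\log\frac s\varepsilon .
\]
The terms may overlap and cluster in any way. The letters $C,c$ denote positive constants that depend only on $d$ and $A$ and may change from one occurrence to the next. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\sigma$ satisfy Assumption \ref{as:act}, let $f\in\Sigma_{s,\varepsilon}$, and let $\kappa\in\{1,2\}$.

(a) There are $g,h\in S_{\sigma,n}$ with a common hidden layer of $n\le sL^C$ neurons, and with all parameters bounded by $e^{L^C}$, such that
\begin{equation}\label{eq:main}
 e^{-L^C}\le h(x)\le2\quad\text{and}\quad\Big|\frac{g(x)}{h(x)^\kappa}-f(x)\Big|\le\varepsilon\qquad\text{for all }x\in\I .
\end{equation}
In particular, $\sgn g(x)=\sgn f(x)$ whenever $x\in\I$ and $|f(x)|>\varepsilon$.

(b) There are independent random vectors $\xi_1,\dots,\xi_n$, $n\le sL^C$, whose laws do not depend on $f$, with the following property. With probability at least $1-\varepsilon$, (\ref{eq:main}) holds for some $g,h$ in the span of the functions $\cos(\xi_j\cdot x)$ and $\sin(\xi_j\cdot x)$.
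\end{theorem}

The resolution, the accuracy and the classification margin all enter only through $L$. Part (b) shows that the hidden layer does not even have to know where the atoms are.

\subsection{Width of the second hidden layer}

The case $\kappa=2$ is included because $\sigma_*'(t)$ decays like $t^{-2}$, so that a difference of two arctan neurons computes $g/h^2$.

\begin{theorem}\label{th:two}
Let Assumption \ref{as:act} hold.

(a) For every $f\in\Sigma_{s,\varepsilon}$ there is $F\in D_{\sigma,\sigma_*,n,2}$, with $n\le sL^C$ and parameters bounded by $e^{L^C}$, such that $|F-f|\le\varepsilon$ on $\I$. For the other three choices of $\sigma_2$, the same holds with at most $L^C$ neurons in the second hidden layer.

(b) For every sufficiently small $\varepsilon$ there is $f\in\Sigma_{2,\varepsilon}$ with the following property. Let $g$ be a sum of $n$ arbitrary continuous ridge functions, and let $F=g$ or $F=c_0+c_1\sigma_2(g)$. If $|F-f|\le\varepsilon$ on $\I$, then $n\ge c\,\varepsilon^{-1/(2d)}$.
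\end{theorem}

Part (b) places no bound on any weight. Thus, with zero or one arctan neuron in the second hidden layer, the first layer needs a power of $1/\varepsilon$ neurons. With two, a power of $\log(1/\varepsilon)$ per atom is enough.

\subsection{Localized approximation}

Atoms are smooth and round, whereas the deep nets of \cite{Lin} are built from sharp boxes of arbitrary proportions. Each second-layer neuron of such a net is constant on the $3^d$ boxes of a partition, so the net is a linear combination of indicator functions of boxes. The same is true of decision trees and their ensembles.

\begin{theorem}\label{th:box}
Let Assumption \ref{as:act} hold. Let $f=\sum_{i=1}^sc_i\mathbf 1_{B_i}$, where the $B_i\subset\I$ are axis-parallel boxes, $|c_i|\le1/\varepsilon$ and $|f|\le1$. Let $X$ be the set of points of $\I$ at distance more than $\varepsilon$ from every $\partial B_i$.

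(a) For $\varepsilon\le\gamma\le1/2$ there is $g\in S_{\sigma,n}$ with $n\le\gamma^{-2}sL^C$ and $|g-f|\le\gamma$ on $X$.

(b) There is $F\in D_{\sigma,\sigma_2,n,k}$ with $n\le sL^C$, $k\le L^C$ and $|F-f|\le\varepsilon$ on $X$.
\end{theorem}

For example, any union of $s$ of the $N^d$ cubes of a regular partition is classified correctly, away from an $\varepsilon$-neighborhood of their faces, by a shallow net with $sL^C$ neurons.

\subsection{Capacity}

Call a net a \emph{$b$-bit net} if its parameters lie in $\{j2^{-b}:j\in\mathbb Z,\ |j|\le4^b\}$. Let $S^b_n$ and $D^b_n$ be the sets of $b$-bit nets in $S_{\sigma,n}$ and $D_{\sigma,\sigma_*,n,2}$. Counting parameters gives
\begin{equation}\label{eq:cap}
 \log|S_n^b|+\log|D_n^b|\le Cnb .
\end{equation}
The activation functions are bounded and Lipschitz. Hence, on $\I$, the nets of Theorems \ref{th:main}(a) and \ref{th:two}(a) depend on their parameters with Lipschitz constant at most $e^{L^C}$. Applying the theorems with $\varepsilon/2$ and rounding, we may take them to be $b$-bit nets with $b\le L^C$. Their capacity is therefore at most $sL^C$. This is optimal up to the factor $L^C$, because $\Sigma_{s,\varepsilon}$ realizes all $2^s$ sign patterns on $s$ points once $\varepsilon\le cs^{-1/d}$.

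\section{Learning Rate Analysis}

\subsection{Algorithms and assumptions}

Let $(x_i,y_i)_{i=1}^m$, $m\ge3$, be drawn independently from a distribution $\rho$ on $\I\times[-M,M]$. Write $\rho_X$ for the law of $x$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbf E[y\mid x]$. Given $s\in\mathbb N$, put
\[
 \varepsilon_m=e^{-(\log m)^2},\qquad \Sigma_s=\Sigma_{s,\varepsilon_m},\qquad b=\lceil(\log m)^{C_0}\rceil,\qquad n=sb,
\]
where $C_0$ is a sufficiently large constant depending on $d$ and $A$.

In classification $y\in\{-1,1\}$, the risk is $\mathcal R(g)=\mathbf P\{\sgn g(x)\ne y\}$ with $\sgn0=1$, and we use empirical risk minimization (ERM) on \emph{shallow} nets:
\begin{equation}\label{eq:ermc}
 g_D\in\arg\min_{g\in S_n^b}\#\{i:\sgn g(x_i)\ne y_i\}.
\end{equation}
In regression we add the two neurons. With $\pi_M$ denoting truncation to $[-M,M]$, let
\begin{equation}\label{eq:ermr}
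 f_D\in\arg\min_{F\in D_n^b}\sum_{i=1}^m(\pi_MF(x_i)-y_i)^2 .
\end{equation}
For classification we use the noise condition of \cite{Tsybakov}, which is no restriction when $\alpha=0$.

\begin{assumption}\label{as:margin}
There are $\alpha\ge0$ and $c_2>0$ such that $\rho_X\{|f_\rho|\le t\}\le c_2t^\alpha$ for all $t>0$.
\end{assumption}

Spatially inhomogeneous smoothness is described by the Besov spaces $B^r_{p,\infty}$; smaller $p$ means more concentrated irregularities. We use their wavelet description. Let $\psi_{j,\mu}$, $j\ge0$, be the tensor product basis formed from the wavelets of \cite{DH}, normalized in $L^\infty$, with the scaling functions included at level $0$.

\begin{assumption}\label{as:besov}
For some $r,c_0>0$ and $0<p\le\infty$ we have $f_\rho=\sum_{j,\mu}c_{j,\mu}\psi_{j,\mu}$ on $\I$, with $\|(c_{j,\mu})_\mu\|_{\ell^p}\le c_02^{-j(r-d/p)}$ for all $j$.
\end{assumption}

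\subsection{Learning rates}

Both algorithms compete with the best sparse expansion of the individual target. Below, $C'$ may also depend on $M$ and on the constants in the assumptions, but not on $m$, $s$ or $\delta\in(0,1)$.

\begin{theorem}\label{th:learn}
Let Assumption \ref{as:act} hold. Each of the following holds with confidence at least $1-\delta$.

(a) Under Assumption \ref{as:margin},
\[
 \mathcal R(g_D)-\mathcal R(f_\rho)\le C'\inf_{f\in\Sigma_s}\|f-f_\rho\|_{L^\infty(\I)}^{1+\alpha}+C'\Big(\frac{sb^2\log(2/\delta)}m\Big)^{\frac{1+\alpha}{2+\alpha}} .
\]

(b) For every $\rho$,
\[
 \|\pi_Mf_D-f_\rho\|_\rho^2\le C'\inf_{f\in\Sigma_s}\|f-f_\rho\|_\rho^2+C'\,\frac{sb^2\log(2/\delta)}m .
\]
\end{theorem}

Here and below, $\|\cdot\|_{L^\infty(\I)}$ is the supremum over all points of $\I$.

\begin{corollary}\label{cor}
Let Assumption \ref{as:act} hold. For a suitable $s$, the following bounds hold with confidence at least $1-\delta$, up to a factor $C'(\log m)^C\log(2/\delta)$.

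(a) Under Assumptions \ref{as:margin} and \ref{as:besov} with $r>d/p$, the excess risk of the shallow net $g_D$ is at most $m^{-\frac{r(1+\alpha)}{r(2+\alpha)+d}}$.

(b) Under Assumption \ref{as:besov} with $r>d(1/p-1/2)$, if $\rho_X$ has a bounded density, the squared error of $\pi_Mf_D$ is at most $m^{-\frac{2r}{2r+d}}$.

(c) Let $f_\rho$ be H\"older continuous of order $r\le1$ and supported on $s_0$ of the $N^d$ cubes of side $1/N$. If $\rho_X$ has a bounded density and $m\ge N^{2r+d}$, the squared error of $\pi_Mf_D$ is at most $\frac{s_0}{N^d}\,m^{-\frac{2r}{2r+d}}$, with $C'$ independent of $s_0$ and $N$.

(d) Let $f_\rho$ be H\"older continuous of order $r\le1$. If for every $k$ the support of $\rho_X$ is covered by $O(k^{d^*})$ cubes of side $1/k$, the squared error of $\pi_Mf_D$ is at most $m^{-\frac{2r}{2r+d^*}}$.
\end{corollary}

The exponents in (a) and (b) are minimax already on the subclass of H\"older functions; see \cite[Section 4]{AT} and \cite[Chapter 3]{GKKW}. (The lower bound of \cite{AT} places the unused mass of $\rho_X$ where $f_\rho=0$. To meet Assumption \ref{as:margin}, place it where $f_\rho$ is a fixed positive constant.)

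\section{Related Work and Discussions}

The failure of localization for shallow nets goes back to \cite{BlumLi,CLM94,CLM96}, and lower bounds for approximating radial functions by ridge functions were proved in \cite{KLM}. Theorem \ref{th:two}(b) is in this tradition; its role here is to exclude a single outer neuron. For shallow ReLU$^k$ nets, \cite{MSX} obtained the optimal uniform rate on a Sobolev class with square integrable derivatives and left the general nonlinear regime open, and \cite{Wang} studies sharp rates on critical Besov classes. These works concern the values of a shallow net. Theorem \ref{th:main} shows that its sign, and the ratio of two of its outputs, behave very differently.

On the side of deep nets, spatial sparseness was treated in \cite{Lin,CLZZ}, and sparse wavelet or spline expansions in \cite{Shaham,BGKP,Suzuki,HS,ZW}. In particular, \cite{Suzuki} obtained the rate of Corollary \ref{cor}(b) for deep ReLU nets and contrasted it with the slower rate of linear estimators for $p<2$ \cite{DJ}. These constructions use a separate subnetwork for each localized piece. To our knowledge, no earlier result attains spatial adaptivity with a bounded number of neurons beyond the first hidden layer. The factor $s_0/N^d$ in Corollary \ref{cor}(c) is smaller than the factor $(s_0/N^d)^{d/(2r+d)}$ of \cite{Lin,CLZZ}, simply because no parameters are spent on empty cubes. It follows that the lower bound stated in \cite[Theorem 1]{CLZZ} cannot hold uniformly in $s_0$ and $N$.

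The closest classical analogue of Theorem \ref{th:main} is univariate. Rational functions resolve a point singularity at polylogarithmic cost \cite{Newman}, and they match the approximation orders of free knot splines \cite{Petrushev}; see \cite{DY} for several variables. In dimension $d$, however, bringing $s$ rational bumps to a common denominator gives degree at least of order $s$, and hence on the order of $s^d$ coefficients. The content of Theorem \ref{th:main} is the reduction from $s^d$ to nearly $s$.

The proof borrows three ideas. Lemma \ref{le:sample} samples a Radon inversion formula in the manner of Maurey and Barron \cite{Barron}, with pieces resembling ridgelets \cite{Candes}; its Fourier version is close to \cite{DT,RR}. Halving a residual repeatedly with fresh samples is the golfing scheme of compressed sensing \cite{Gross,CP}. Finite differences in the parameters of a neuron were used in \cite{Mhaskar}. The new step is to run the halving through all scales, on shrinking neighborhoods of the centers, and to choose a weight that decays at the same pace as the residual.

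The results have limits. The exponent $C$ grows with $d$, so they concern fixed dimension. The activation functions are smooth, and the parameters need polylogarithmically many bits. As in \cite{Lin}, we do not address the cost of solving (\ref{eq:ermc}) and (\ref{eq:ermr}). Other advantages of depth, such as those for rapidly oscillating functions \cite{Telgarsky}, are unaffected.

\section{Conclusion}

Shallow nets of nearly linear size represent every sparse multiscale expansion up to a positive factor, and a second output of the same hidden layer supplies that factor. Up to logarithms, spatial sparseness in the sense of $\Sigma_{s,\varepsilon}$ therefore gives deep sigmoidal nets no advantage in classification. In regression, the whole advantage is obtained from two neurons in the second hidden layer.

\section*{Appendix A: Proof of Theorem \ref{th:main}}

Decreasing $\varepsilon$ by a constant factor, we may assume that $L$ exceeds any given constant. Put
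\[
 \zeta=e^{-L^3},\qquad R_0=L^{10},\qquad R=L^{12}.
\]
The values and the integral of $e^{-|x|^{1/3}}$ over $|x|\ge R_0$ remain below $\zeta$ even after multiplication by $e^{CL}$.

A bounded function has \emph{bandwidth} $B$ if its distributional Fourier transform is supported in $\{|\xi|\le B\}$. Bandwidths add under multiplication. By Bernstein's inequality for such functions, the $k$th derivatives are bounded by $B^k$ times the supremum.

Fix probability densities $\theta$ on $\R^d$ and $\vartheta$ on $\R$ that have bandwidth $1$ and are bounded by $Ce^{-c\sqrt{|x|}}$. To obtain them, square and normalize the Fourier transform of an even Gevrey bump supported in the ball of radius $1/2$.

A \emph{packet} of bandwidth $B$ is a ridge function $p(\omega\cdot x-\tau)$, where $|\omega|=1$, $\tau\in\R$, and $p$ is a real function of bandwidth $B$ with $|p(t)|\le Ce^{-|t|^{1/3}}$.

We need three lemmas. The first approximates a sparse function to moderate accuracy, at a cost that is only logarithmic in the size of the domain.

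\begin{lemma}\label{le:sample}
Let $B,V,T\ge1$ and $0<\gamma,\delta\le1/2$. Let $u:\R^d\to\R$ have bandwidth $B$, with $\|u\|_\infty\le1$ and $\|u\|_1\le V$. Let $n\ge C\gamma^{-2}B^{d+1}V\log\frac{BVT}{\gamma\delta}$.

(a) There is a sum $G$ of $n$ packets of bandwidth $B+1$ such that $|G(x)-u(x)|\le\gamma$ for $|x|\le T$.

(b) Let $\xi_1,\dots,\xi_n$ be independent and uniform in $\{|\xi|\le B\}$. With probability at least $1-\delta$, the same estimate holds for some $G=\operatorname{Re}\sum_ja_je^{i\xi_j\cdot x}$ with $|a_j|\le1$.
\end{lemma}

\begin{IEEEproof}
Note that $\|u\|_2^2\le V$. Let $d\omega$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives
\[
 u(x)=\int v_\omega(\omega\cdot x)\,d\omega,\qquad v_\omega(t)=c_d\int_\R|\lambda|^{d-1}\widehat u(\lambda\omega)e^{i\lambda t}\,d\lambda .
\]
Each $v_\omega$ is real and has bandwidth $B$. By Plancherel's theorem, $\int\|v_\omega\|_2^2\,d\omega\le CB^{d-1}V$. Next, $\lambda\mapsto\widehat u(\lambda\omega)$ is the Fourier transform of a marginal of $u$, whose $L^1$ norm is at most $V$. If $\beta$ is a smooth cutoff equal to $1$ on $[-1,1]$, then $|\lambda|^{d-1}\beta(\lambda)$ belongs to $H^1(\R)$ and so has an integrable inverse transform. Dilating by $B$ gives $\|v_\omega\|_1\le CB^{d-1}V$.

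Define the local amplitude
\[
 \Lambda(\omega,\tau)=\sup_t|v_\omega(t)|\,(1+|t-\tau|)^{-2}.
\]
The function $v_\omega$ is reproduced by convolution with the inverse transform of $\beta(\cdot/B)$, which is at most $CB(1+|t|)^{-2}$ in modulus. Hence $\Lambda(\omega,\cdot)\le CB\,|v_\omega|*(1+|\cdot|)^{-2}$, and Young's inequality yields
\[
 W:=\iint(\Lambda+\Lambda^2)\,d\tau\,d\omega\le CB^{d+1}V .
\]
We may assume $u\ne0$, so that $W>0$. Draw $(\omega,\tau)$ with density $(\Lambda+\Lambda^2)/W$ and put
\[
 Y(x)=\frac{W}{\Lambda+\Lambda^2}\,v_\omega(\omega\cdot x)\,\vartheta(\omega\cdot x-\tau).
\]
Since $\int\vartheta=1$, we have $\mathbf EY(x)=u(x)$. With $\vartheta^*(t)=(1+|t|)^2\vartheta(t)$, we have $|Y(x)|\le W\vartheta^*(\omega\cdot x-\tau)/(1+\Lambda)$. Therefore, at \emph{every} $x$,
\[
 |Y(x)|\le CW,\qquad \mathbf EY(x)^2\le W\iint\vartheta^*(\omega\cdot x-\tau)^2\,d\tau\,d\omega\le CW .
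\]
Let $G$ be the mean of $n$ independent copies of $Y$. Since $n\ge W$, it is a sum of $n$ packets of bandwidth $B+1$. Bernstein's concentration inequality gives
\[
 \mathbf P\{|G(x)-u(x)|>\gamma/2\}\le2\exp\big(-cn\gamma^2/(B^{d+1}V)\big).
\]
The function $G-u$ has Lipschitz constant at most $CB^{d+2}V$. A union bound over a net of $(CTB^{d+2}V/\gamma)^d$ points proves (a).

For (b), take $Y(x)=(2\pi)^{-d}\operatorname{vol}\{|\xi|\le B\}\operatorname{Re}(\widehat u(\xi)e^{i\xi\cdot x})$. Then $\mathbf EY(x)=u(x)$, $|Y|\le CB^d\|u\|_1$ and $\mathbf EY^2\le CB^d\|u\|_2^2$. The same argument applies.
\end{IEEEproof}

The second lemma improves the accuracy geometrically as one approaches a finite set. Let $Z$ be a nonempty set of at most $s+1$ points in $\{|x|\le R\}$, and write
\[
 Z(\varrho)=\{x:\dist(x,Z)\le\varrho\},\qquad \chi_{j,\varrho}=\mathbf 1_{Z(\varrho)}*\big(2^{jd}\theta(2^j\cdot)\big).
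\]
The cutoff $\chi_{j,\varrho}$ has values in $[0,1]$, bandwidth $2^j$ and integral $|Z(\varrho)|$. It is at least $1-\zeta$ on $Z(\varrho-R_02^{-j})$. Outside $Z(\varrho+R_02^{-j})$ it is at most $\zeta$, and its integral there is at most $\zeta|Z(\varrho)|$.

\begin{lemma}\label{le:cascade}
Let $1\le\nu,J\le L^{5/4}$ be integers and $\eta=2^{-\nu}$. Let $U_{-1}=0$, and for $0\le j\le J$ let $U_j$ be a real function of bandwidth $R2^j$ with $|U_j-U_{j-1}|\le\eta^j$ on $\R^d$. Then there is a function $G$ such that
\begin{equation}\label{eq:cascade}
 |G-U_J|\le13\eta^{j+1}\quad\text{on }Z(4R2^{-j}),\qquad0\le j\le J .
\end{equation}
It is a sum of at most $sL^C$ terms $aP(2^jx)$, where $0<a\le2$, $j\le J$, and $P$ is a packet of bandwidth $2R$. Alternatively, with probability at least $1-\varepsilon/2$, it can be taken to be a trigonometric sum with at most $sL^C$ independent random frequencies whose laws do not depend on $Z$ or on the $U_j$.
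\end{lemma}

\begin{IEEEproof}
Start from $G=0$. For $j=0,\dots,J$ in turn we make $\nu+1$ corrections at scale $2^{-j}$.

\emph{One correction.} Suppose that $|U_j-G|\le a$ on $Z(\varrho)$, where $\eta^{J+1}\le a\le2$ and $4R2^{-j}\le\varrho\le8R2^{-j}$. Put
\[
 u=\chi_{j,\varrho-R_02^{-j}}\cdot(U_j-G).
\]
As checked below, $u$ has bandwidth $(2R-1)2^j$, and $|U_j-G|\le e^{2L}$ on $\R^d$. Since $\zeta e^{2L}\le a$, the properties of the cutoff give
\[
 \|u\|_\infty\le a,\qquad\|u\|_1\le2a|Z(\varrho)|\le CasR^d2^{-jd}.
\]
Apply Lemma \ref{le:sample} to $a^{-1}u(2^{-j}\cdot)$, with its current bandwidth, $V=CsR^d$, $T=9R2^j$, $\gamma=1/4$ and $\delta=\varepsilon L^{-3}$. Scaling back gives a sum $G'$ of at most $sL^C$ terms with $|G'-u|\le a/4$ on the ball $\Omega=\{|x|\le9R\}$, which contains $Z(8R)$. Consequently,
\begin{equation}\label{eq:step}
 |G'|\le\tfrac54a\ \text{ on }\Omega,\qquad |U_j-G-G'|\le\zeta a+\tfrac a4\le\tfrac a2\ \text{ on }Z(\varrho-2R_02^{-j}).
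\end{equation}
Replace $G$ by $G+G'$.

\emph{Bandwidth and global size.} A correction at level $i$ increases the bandwidth by at most $2\cdot2^i$, half from the cutoff and half from Lemma \ref{le:sample}. At level $j$ we may therefore use as the current bandwidth $R2^j$ plus all increments made so far. This number is deterministic and at most $R2^j+4(\nu+1)2^j\le(2R-1)2^j$. There are at most $L^3/2$ corrections, each with at most $sL^C$ terms, and each term is bounded by $C$. Since also $|U_j|\le2$, we have $|U_j-G|\le e^{2L}$ throughout.

\emph{One level.} Let $G_j$ be the value of $G$ after level $j$, and $G_{-1}=0$. We claim that
\[
 |U_j-G_j|\le\eta^{j+1}\ \text{ on }Z(4R2^{-j}),\qquad|G_j-G_{j-1}|\le5\eta^j\ \text{ on }\Omega .
\]
By induction, level $j$ starts with $|U_j-G_{j-1}|\le2\eta^j$ on $Z(8R2^{-j})$; for $j=0$ this is the hypothesis on $U_0$. By (\ref{eq:step}), the $\nu+1$ corrections reduce this bound to $\eta^{j+1}$ and reduce the radius by $2(\nu+1)R_02^{-j}\le4R2^{-j}$. Their sum on $\Omega$ is at most $\frac54\cdot4\eta^j$. This proves the claim.

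Finally, on $Z(4R2^{-j})$,
\[
 |G_J-U_J|\le|G_j-U_j|+\sum_{i>j}\big(|G_i-G_{i-1}|+|U_i-U_{i-1}|\big)\le\eta^{j+1}+6\sum_{i>j}\eta^i\le13\eta^{j+1}.
\]
For the trigonometric version, use Lemma \ref{le:sample}(b) with a fresh batch of frequencies for each correction. The size and law of a batch are deterministic, and $u$ is fixed once the earlier batches are given. The total failure probability is at most $\varepsilon/2$.
\end{IEEEproof}

The third lemma converts packets into neurons.

\begin{lemma}\label{le:neurons}
Let $Q\ge2$, and let $q:\R\to\R$ vanish outside $[-2,2]$ and satisfy $|q^{(k)}|\le Q^{k+1}k!^2$ for all $k\ge0$. Under Assumption \ref{as:act}, there is a univariate shallow net with at most $Q^C$ neurons and parameters bounded by $e^{Q^C}$ that is within $e^{-Q}$ of $q$ on $\R$.
\end{lemma}

\begin{IEEEproof}
The function $\sigma^{-1}$ is analytic near the compact set $\sigma([-2,2])\subset(0,1)$. By Fa\`a di Bruno's formula, the $k$th derivative of $q\circ\sigma^{-1}$ is at most $(CQ)^{k+1}k!^2$. This function has compact support in $(0,1)$, so its $j$th Fourier coefficient on $[0,1]$ is at most $CQe^{-c\sqrt{|j|/Q}}$. Thus $q(y)$ is within $e^{-Q}/3$ of the real part of a polynomial in $e^{2\pi i\sigma(y)}$ of degree at most $CQ^4$, with coefficients at most $CQ$.

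For $\sigma=\sigma_*$ we have $e^{2\pi i\sigma(y)}=1-2z$ with $z=(1-iy)^{-1}$. In the other cases put $z=\sigma(y)$ and replace each exponential by a Taylor polynomial. In every case, $q$ is within $2e^{-Q}/3$ of the real part of a polynomial in $z$ of degree at most $Q^C$, with coefficients at most $e^{Q^C}$. It remains to produce the real and imaginary parts of $z^k$ for $k\ge1$.

For $\sigma(y)=e^{-e^{-y}}$ we have $z^k=\sigma(y-\log k)$. For the logistic function, of which $(1+\tanh)/2$ is a dilate, and for $\sigma_*$, we use respectively
\[
 \frac{\sigma(y+\log a)}a=\frac z{1+(a-1)z},\qquad\arctan\frac{y-t}a=-\operatorname{Im}\log(a+it-iy).
\]
At $(a,t)=(1,0)$, the derivative $\partial_a^{k-1}$ of the first expression is $\pm(k-1)!\,z^k$. The derivatives $\partial_a^k$ and $\partial_a^{k-1}\partial_t$ of the second are $\pm(k-1)!\operatorname{Im}z^k$ and $\pm(k-1)!\operatorname{Re}z^k$. Near $(1,0)$, all derivatives of order $k\ge1$ in $(a,t)$ are bounded by $C^kk!$, uniformly in $y$. We may therefore replace the derivatives by finite differences with step $e^{-Q^C}$, each using $O(k)$ neurons, at a total cost of at most $e^{-Q}/3$.
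\end{IEEEproof}

Let $p$ be the profile of a packet of bandwidth $2R$, and let $\beta$ be a Gevrey bump equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Lemma \ref{le:neurons} applies to $q(y)=p(R_0y)\beta(y)$ with $Q=CRR_0$. By the decay of $p$, we obtain:
\begin{equation}\label{eq:packet}
 \text{$p$ is within $\zeta$, on all of $\R$, of a net with at most $L^C$ neurons and parameters bounded by $e^{L^C}$.}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
\emph{Step 1: ordering the atoms by scale.} Discard the terms of $f$ with $|x_i|>R$, and restrict each remaining $\widehat\psi_i$ to $\{|\xi|\le R_0\}$. Let $Z$ consist of the remaining centers and the origin. Put $E_j=Z(R2^{-j})$, so that $\I\subset E_0$. Let $J_0=\lceil\log_2(1/\varepsilon)\rceil$, and let $f_j$ be the sum of the modified terms with $\ell_i\ge2^{-j}$. Then $f_j$ has bandwidth $R_02^j$ and $|f_j|\le K:=2As/\varepsilon$. The decay of the atoms and of their transforms gives
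\[
 |f_{J_0}-f|\le\zeta\ \text{ on }\I,\qquad|f_j-f_{j-1}|\le\zeta\ \text{ outside }E_j\quad(j\ge1).
\]

\emph{Step 2: the weight.} Let $\eta$ be the largest power of $2$ below $c_*\varepsilon/K$, where $c_*$ is a small constant. Thus $\log(1/\eta)\le CL$. Put $\chi_i=\chi_{i,\frac32R2^{-i}}$, which is at least $1-\zeta$ on $E_i$ and at most $\zeta$ outside $E_{i-1}$. Define
\[
 w_0=1,\qquad w_j=\prod_{i=1}^j\big(1-(1-\eta)\chi_i\big),\qquad w=w_{J_0}.
\]
Each factor lies in $[\eta,1]$, and $w_j$ has bandwidth $2^{j+1}$. Moreover,
\begin{equation}\label{eq:w}
 w_j\le2\eta^j\ \text{ on }E_j,\qquad w\ge\tfrac12\eta^{j+1}\ \text{ outside }E_{j+1},\qquad\eta^{J_0}\le w\le1 .
\end{equation}

\emph{Step 3: approximation with small relative error.} Let $V_j=f_jw_j^\kappa$ for $0\le j\le J_0$, and put $V_{-1}=0$ and $V_{J_0+2}=V_{J_0+1}=V_{J_0}$. Each $V_j$ has bandwidth $R2^j$, and
\[
 |V_j-V_{j-1}|\le8K\eta^{\kappa(j-1)}\quad\text{on }\R^d .
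\]
This is clear for $j=0$ and $j>J_0$. For the other $j$, on $E_{j-1}$ we have $w_j\le w_{j-1}\le2\eta^{j-1}$, and outside $E_{j-1}$ both $|f_j-f_{j-1}|$ and $|w_j-w_{j-1}|$ are at most $\zeta$.

Apply Lemma \ref{le:cascade} to $U_j=\eta^\kappa V_j/(8K)$, with $J=J_0+2$ and with $\eta^\kappa$ in place of $\eta$. Multiply the result by $8K\eta^{-\kappa}$ and call it $G$. Since $E_j=Z(4R2^{-(j+2)})$, (\ref{eq:cascade}) gives
\[
 |G-f_{J_0}w^\kappa|\le CK\eta^{\kappa(j+2)}\quad\text{on }E_j,\qquad0\le j\le J_0 .
\]
For $x\in\I$, take the largest $j\le J_0$ with $x\in E_j$. Then $w(x)\ge\eta^{j+1}/2$ by (\ref{eq:w}). This proves the first of the two estimates
\[
 |G-f_{J_0}w^\kappa|\le CK\eta\,w^\kappa,\qquad|H-w|\le C\eta\,w\qquad\text{on }\I .
\]
The function $H$ in the second comes from the same argument with $f_j\equiv1$ and $K=\kappa=1$, keeping the same $\eta$ and $w$. For small $c_*$ it follows that $\frac34w\le H\le\frac54w$ and $|G/H^\kappa-f|\le CK\eta+\zeta\le\varepsilon/2$ on $\I$. As $w\ge e^{-CL^2}$, the trigonometric version of Lemma \ref{le:cascade} proves (b).

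\emph{Step 4: passing to neurons.} In the packet version, $G$ and $H$ are sums of at most $sL^C$ functions $p(2^j\omega\cdot x-\tau)$ with coefficients at most $e^{CL}$. Discard those with $|\tau|>2^j\sqrt d+R_0$, which are below $\zeta$ on $\I$. Replace the others by the nets in (\ref{eq:packet}). This changes $G$ and $H$ on $\I$ by at most $e^{CL}\zeta$, and hence changes $G/H^\kappa$ by at most $e^{CL^2}\zeta\le\varepsilon/2$. The resulting nets $g,h$ satisfy (\ref{eq:main}). The union of their neurons is a common hidden layer, and (a) follows.
\end{IEEEproof}

\section*{Appendix B: Proofs of Theorems \ref{th:two} and \ref{th:box}}

\begin{IEEEproof}[Proof of Theorem \ref{th:two}]
(a) Take $g,h$ from Theorem \ref{th:main} with $\kappa=2$ and accuracy $\varepsilon/2$. Then $|g|\le e^{CL}$ on $\I$. By the mean value theorem, for some $t=t(x)\in[0,1]$,
\[
 F:=\pi\lambda^2\big[\sigma_*(\lambda h+g)-\sigma_*(\lambda h)\big]=\frac g{\lambda^{-2}+(h+tg/\lambda)^2}.
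\]
For $\lambda=e^{L^C}$ with $C$ large, this is within $\varepsilon/2$ of $g/h^2$. Both $\lambda h+g$ and $\lambda h$ belong to $S_{\sigma,n}$.

For another $\sigma_2$, note that $\lambda[1/h-1/(h+g/\lambda)]$ is within $\varepsilon/4$ of $g/h^2$. A dyadic Gevrey partition of unity writes $1/t$ on $[\frac12e^{-L^C},3]$ as a sum of at most $L^C$ functions $2^iq(2^it)$, where $q$ is a fixed Gevrey bump supported in $[1/2,2]$. Apply Lemma \ref{le:neurons} to $q$, with $Q$ a sufficiently large power of $L$.

(b) Let $0\le\psi\le1$ be a Gevrey bump equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Let $x_0$ be the center of $\I$, let $\ell=C_1\varepsilon^{1/d}<1/4$ with $C_1$ a large constant, and put
\[
 f(x)=\psi((x-x_0)/\ell)-\psi(x/\ell).
\]
Suppose that $|F-f|\le\varepsilon$ on $\I$. Then $g=\Psi(F)$, where $\Psi(y)=y$ or $\Psi(y)=\sigma_2^{-1}(z)$ with $z=(y-c_0)/c_1$. In the second case $z\in(0,1)$ for $|y|\le3/4$, because $F$ takes all these values. So $z$ and $1-z$ vary by a factor of at most $5$ for $|y|\le1/2$. Up to constant factors, $(\sigma_2^{-1})'(z)$ is one of
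\[
 \frac1{z(1-z)},\qquad\frac1{z^2(1-z)^2},\qquad\frac1{z\log(1/z)} .
\]
Hence $c\le\Psi'(y)/\Psi'(0)\le C$ for $|y|\le1/2$. Put $G(x)=(g(x_0+x)-\Psi(0))/\Psi'(0)$. Since $\Psi$ is monotone, on $[-\frac14,\frac14]^d$ we have
\begin{equation}\label{eq:G}
 G\ge-C\varepsilon,\qquad|G|\le C\varepsilon\ \text{ for }|x|\ge\ell,\qquad G\ge c\ \text{ for }|x|\le\ell/2 .
\end{equation}

Since $d\ge2$, the $i$th ridge function is constant along some unit vector $v_i$. Define
\[
 P=\partial_{v_1}\cdots\partial_{v_n}\prod_{k=1}^d\big(1-64(x^{(k)})^2\big)_+^{n+1},\qquad\varphi(x)=\|P\|_2^{-2}\int P(y)P(y+x)\,dy .
\]
The function $P$ is Lipschitz and is supported on $[-\frac18,\frac18]^d$, where it is a polynomial of degree $O(n)$. It is nonzero, since a directional derivative of a nonzero compactly supported function is nonzero. For each $i$, $\varphi$ is the $v_i$-derivative of a function supported in $[-\frac14,\frac14]^d$. Therefore $\int G\varphi=0$. Also $|\varphi|\le1$, and Markov's inequality in $L^2$ gives
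\[
 1-\varphi(x)=\frac{\|P(\cdot+x)-P\|_2^2}{2\|P\|_2^2}\le\frac{|x|^2\|\nabla P\|_2^2}{2\|P\|_2^2}\le Cn^4|x|^2 .
\]
If $Cn^4\ell^2\le1/2$, then $\varphi\ge1/2$ for $|x|\le\ell$, and (\ref{eq:G}) yields $0=\int G\varphi\ge c\ell^d-C\varepsilon$. This is false for large $C_1$. Hence $n\ge c\ell^{-1/2}\ge c\,\varepsilon^{-1/(2d)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:box}]
We keep the conventions of Appendix A and extend $f$ by zero. Let $\vartheta_j=2^j\vartheta(2^j\cdot)$, $\Delta_0=\vartheta_0$, and $\Delta_j=\vartheta_j-\vartheta_{j-1}$ for $j\ge1$. Let $J$ be the least integer with $2^J\ge dR_0/\varepsilon$. For $\mathbf j\in\{0,\dots,J\}^d$ put $u_{\mathbf j}=f*(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d})$. Then $|u_{\mathbf j}|\le2^d$. The sum $\sum_{\mathbf j}u_{\mathbf j}=f*\vartheta_J^{\otimes d}$ is within $\zeta$ of $f$ on $X$, because $f$ is constant on the ball of radius $\varepsilon$ about each point of $X$.

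Use the coordinates $y^{(k)}=2^{j_k}x^{(k)}$. For $j\ge1$, the convolution of $\Delta_j$ with the indicator of an interval becomes a difference of two translates of the function $t\mapsto\int_{t/2}^t\vartheta$. For $j=0$, it is the convolution of $\vartheta$ with the indicator of an interval of length at most $1$. These functions have bandwidth $1$ and decay like $e^{-c\sqrt{|t|}}$. Thus, as a function of $y$, $u_{\mathbf j}$ has bandwidth $\sqrt d$ and is a combination of at most $2^ds$ translated atoms with coefficients at most $1/\varepsilon$.

(a) Use the bound $2^d$ within distance $R_0$ of the centers of these atoms, and their decay elsewhere. This gives $\int|u_{\mathbf j}|\,dy\le CsR_0^d$. By Lemma \ref{le:sample}(a) with $T=2^J\sqrt d$, a combination of at most $\gamma^{-2}sL^C$ packets approximates $u_{\mathbf j}$ within $\gamma/(2(J+1)^d)$ for $x\in\I$. Convert the packets by (\ref{eq:packet}) and sum over $\mathbf j$. A shallow net in $y$ is also a shallow net in $x$.

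(b) As a function of $2^{-J}y\in\I$, $u_{\mathbf j}$ belongs to $\Sigma_{2^ds,\varepsilon'}$ with $\varepsilon'=2^{-J}(J+1)^{-d}$. Apply Theorem \ref{th:two}(a) and sum over $\mathbf j$. The total error on $X$ is at most $2^{-J}+\zeta\le\varepsilon$.
\end{IEEEproof}

\section*{Appendix C: Deriving Learning Rates}

\begin{IEEEproof}[Proof of Theorem \ref{th:learn}]
We may assume $s\le m$, since otherwise the bounds are trivial. Then $L\le(\log m)^C$ for $\varepsilon=\varepsilon_m$. For large $C_0$, Section II-D shows that the nets of Theorems \ref{th:main}(a) and \ref{th:two}(a) may be taken in $S_n^b$ and $D_n^b$.

\emph{Sample error.} For a hypothesis in the finite class $\mathcal H=S_n^b$ or $\mathcal H=D_n^b$, let $\xi$ be its loss minus the loss of $f_\rho$. This random variable is bounded, and $\mathbf E\xi$ is the excess risk. It satisfies $\mathbf E\xi^2\le C'(\mathbf E\xi)^\beta$, as follows.

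In regression, $\mathbf E\xi^2\le16M^2\|\pi_MF-f_\rho\|_\rho^2=16M^2\mathbf E\xi$, so $\beta=1$. In classification, let $E=\{\sgn g\ne\sgn f_\rho\}$. Then $\mathbf E\xi=\int_E|f_\rho|\,d\rho_X$ and $\mathbf E\xi^2=\rho_X(E)\le c_2t^\alpha+\mathbf E\xi/t$ for all $t>0$, so $\beta=\alpha/(1+\alpha)$.

Put $\tau=m^{-1}\log(2|\mathcal H|/\delta)$. We may assume $\tau\le1$. By Bernstein's inequality, a union bound and Young's inequality, with confidence $1-\delta$ every hypothesis satisfies
\[
 \Big|\mathbf E\xi-\frac1m\sum_{i=1}^m\xi(x_i,y_i)\Big|\le C'\sqrt{(\mathbf E\xi)^\beta\tau}+C'\tau\le\frac12\mathbf E\xi+C'\tau^{1/(2-\beta)} .
\]
The excess risk of the empirical minimizer is therefore at most $3\min_{\mathcal H}\mathbf E\xi+C'\tau^{1/(2-\beta)}$. By (\ref{eq:cap}), $\tau\le Csb^2\log(2/\delta)/m$.

\emph{Approximation error.} Let $f\in\Sigma_s$. In regression, Theorem \ref{th:two}(a) gives $F\in D_n^b$ with $\|\pi_MF-f_\rho\|_\rho\le\|f-f_\rho\|_\rho+\varepsilon_m$. In classification, take $g$ from Theorem \ref{th:main}(a). Since $h>0$, on $E$ we have $|f_\rho|\le t:=\|f-f_\rho\|_{L^\infty(\I)}+\varepsilon_m$, and so $\mathbf E\xi\le c_2t^{1+\alpha}$. As $\varepsilon_m\le1/m$, both assertions follow.
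\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
By enlarging $C'$ we may assume that $m$ is large. Then every fixed power of $m$ is below $1/\varepsilon_m$.

(a), (b) We use the usual thresholding argument. Let $q=\infty$ in (a) and $q=\max\{p,2\}$ in (b), and put $\lambda=1/p-1/q$, so that $0\le d\lambda<r$. The decay of the wavelets gives $\|\sum_\mu a_\mu\psi_{j,\mu}\|_{L^q}\le C2^{-jd/q}\|a\|_{\ell^q}$. Fix an integer $k\le m$ and a large constant $C_2$, and select terms as follows.
\begin{itemize}
\item At the levels with $2^{jd}\le k$, keep the wavelets centered within $(\log m)^42^{-j}$ of $\I$. On $\I$ the others contribute less than any fixed power of $1/m$.
\item At the remaining levels with $2^j\le m^{C_2}$, keep the $k$ largest coefficients. The others have $\ell^q$ norm at most $k^{-\lambda}c_02^{-j(r-d/p)}$, so they contribute at most $C'k^{-\lambda}2^{-j(r-d\lambda)}$ in $L^q$. The sum over these levels is at most $C'k^{-r/d}$.
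\item Discard the levels with $2^j>m^{C_2}$. They contribute at most $C'm^{-C_2(r-d\lambda)}\le C'k^{-r/d}$.
\end{itemize}
This gives $f\in\Sigma_s$ with $s\le k(\log m)^C$ and $\|f-f_\rho\|_{L^q(\I)}\le C'k^{-r/d}$. Apply Theorem \ref{th:learn} with $k=\lceil m^{d/(r(2+\alpha)+d)}\rceil$ in (a) and $k=\lceil m^{d/(2r+d)}\rceil$ in (b).

(c), (d) Let $\psi\ge0$ be a Gevrey bump supported in $[-1,1]^d$ whose integer translates sum to $1$. Put
\[
 f(x)=\sum_{\mu\in\{0,\dots,k\}^d}f_\rho(\mu/k)\,\psi(kx-\mu),
\]
so that $|f-f_\rho|\le C'k^{-r}$ on $\I$. In (c), take $k=\lceil m^{1/(2r+d)}\rceil\ge N$. At most $2^ds_0(k/N)^d$ terms are nonzero, and $f-f_\rho$ vanishes outside a set of volume at most $3^ds_0/N^d$. In (d), take $k=\lceil m^{1/(2r+d^*)}\rceil$ and keep only the $O(k^{d^*})$ terms whose supports meet that of $\rho_X$. In both cases Theorem \ref{th:learn}(b) gives the stated rate.
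\end{IEEEproof}

\end{document}
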